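# Uniform convergence with six scalar solves and one coarse solve for multi-material three-temperature energy linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The physical-variable based coarsening two-level (PCTL) algorithm reduces the three-temperature energy system to scalar problems by diagonal interpolation. We determine how such a reduction can converge independently of the coefficients. We consider symmetric vertex-centered discretizations on quasi-uniform meshes in two or three dimensions, with reflecting boundaries. The coefficients vary by a bounded factor inside each of $N$ shape-regular polyhedral subdomains and jump arbitrarily between them. We also assume an intermediate mesh graded toward the junctions of the subdomains.

We construct an iteration with six scalar solves and one coupled coarse solve per sweep. Its convergence factor is bounded away from one independently of the mesh size, the time step, $N$ and all jumps. The coarse problem has dimension $O(N)$ if there are no junctions, and otherwise $O(N(1+\log(H/h)))$ in two dimensions and $O(NH/h)$ in three. Dimension $O(N)$ is always possible at the price of a factor $(1+\log(H/h))^2$. For $m$ coupled fields, a preconditioner with $3m$ scalar solves and one coarse solve satisfies corresponding condition number bounds, with constants independent of $m$.

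Conversely, an additive or nonexpansive multiplicative method with $J$ diagonal interpolations needs, in the worst case, a coarse space of dimension of order $N/J$ to converge independently of the coefficients. PCTL itself has no such bound, even for constant coefficients.

## 1. Introduction

This paper asks how many scalar diffusion problems are needed to solve the three-temperature (3-T) linear system

$$
Ax:=\begin{bmatrix}A_r&0&D_{re}\\0&A_i&D_{ie}\\D_{er}&D_{ei}&A_e\end{bmatrix}
\begin{bmatrix}x_r\\x_i\\x_e\end{bmatrix}=b \tag{1.1}
$$

at a rate that does not depend on its coefficients. The $n\times n$ blocks $A_r,A_i,A_e$ discretize radiation, ion and electron diffusion. The blocks $D_{\alpha\beta}$ are negative diagonal matrices describing energy exchange. We treat the symmetric positive definite (SPD) case. In radiation hydrodynamics the system has three difficult features:

1. Its diffusion, exchange and storage coefficients differ by many orders of magnitude.
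2. They jump independently across material interfaces, so the dominant temperature changes from one material to the next.
3. The interfaces carry boundary layers that the mesh may or may not resolve.

The PCTL algorithm of Xu, Mo and An [16] combines block relaxation with a scalar coarse problem obtained by diagonal interpolation. Hao, Huang and Xu [4] bounded its convergence factor, and asked for which problems it is efficient and how it can be improved. Their bound tends to one when the coupling becomes dominant. Other block preconditioners built from scalar solves are developed in [13, 17, 19].

Robust estimates are available in two other situations. For spatially constant coefficients, Piersanti et al. [9, 10] decouple such systems by one congruence. One may also keep the fields coupled in the subproblems, as in the multilevel Schwarz methods of [8] and the substructuring methods of Yue, Shu, Wang and Zhou [18]. The latter have condition number $O((1+\log(H/h))^3)$ for two-dimensional 3-T problems with discontinuous coefficients. Simultaneous jumps in diffusion and reaction are delicate even for one equation [6]. To our knowledge, no bound independent of all jumps has been proved for a method whose fine-level problems are scalar.

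We prove such a bound under assumptions (A1)–(A3) of Section 2.1. These describe a vertex-centered scheme whose coefficients vary by at most a factor $\gamma$ within each subdomain.

- **Six scalar solves and one coarse solve suffice** (Theorem 3.8). With the graded coarse space, the convergence factor is at most $1-c/\gamma$, where $c>0$ depends only on shape constants.
- **The number of fields does not affect the condition number** (Theorem 3.9). For $m$ fields with arbitrary SPD coefficient matrices, a preconditioner with $3m$ scalar solves and the graded coarse solve has condition number $O(\gamma)$.
- **The coarse problem cannot be avoided** (Theorem 4.3). For a broad class of methods with a bounded number of diagonal interpolations, its dimension must be of order $N$ in the worst case. Our smaller coarse space attains this order, with a bound that is logarithmic in the mesh size and independent of the jumps.

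The construction rests on one observation. Inside material $j$, a congruence diagonalizes the diffusion matrix $K_j$ and the reaction matrix $R_j$. Neighboring materials need different congruences, and four matrices cannot in general be diagonalized together. However, the energy of an interface mode of tangential frequency $\xi$ is equivalent to

$$
(K_j+K_{j'})\,|\xi|+(Z_j+Z_{j'}),
$$

where $Z_j$ is essentially the geometric mean of $K_j$ and $R_j$, a matrix version of the thermal effusivity. Only two matrices occur in this expression. One further congruence therefore decouples the interface at all frequencies at once. The PCTL rule that interpolation be exact on constants then turns the new directions into diagonal interpolations.

Several ingredients are borrowed. The interior congruence is that of [9, 10], and the substructuring framework is standard [14, 15]. Adding the contributions of two neighbors is in the spirit of deluxe scaling [3]. Our two coarse spaces follow the ideas of grading toward cross points [11] and of using constants on interface components [2]. The lower bound uses the kernel condition of Lee, Wu, Xu and Zikatanov [7] as a necessary condition. It also exploits the known fact that two stacked planar graphs can contain dense minors; see [1].

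Section 2 gives the setting and the algorithm, Section 3 the convergence analysis, and Section 4 the lower bounds. Section 5 concludes.

## 2. 3-T energy equations and the algorithm

### 2.1. 3-T energy equations

After an implicit time step with frozen coefficients, we consider

$$
-\nabla\cdot(K\nabla u)+Ru=f\quad\text{in }\Omega\subset\mathbb R^d,\qquad d\in\{2,3\},
$$

with reflecting boundary conditions. Here $u=(u_r,u_i,u_e)^T$ and

$$
K=\operatorname{diag}(\kappa_r,\kappa_i,\kappa_e),\qquad
R=\begin{bmatrix}s_r+c_r&0&-c_r\\0&s_i+c_i&-c_i\\-c_r&-c_i&s_e+c_r+c_i\end{bmatrix}. \tag{2.1}
$$

All eight coefficients are positive, and the $s_\alpha$ contain the inverse time step. In Sections 2 and 3 we allow any number $m$ of fields and any SPD matrices $K,R\in\mathbb R^{m\times m}$.

**(A1) Subdomains.** The Lipschitz polyhedron $\Omega$ is divided into Lipschitz polyhedra $\Omega_1,\dots,\Omega_N$. Each is a union of at most $\nu$ simplices of a conforming shape-regular mesh $\mathcal T_H$. The fine mesh $\mathcal T_h$ is a conforming quasi-uniform refinement of $\mathcal T_H$, with mesh size $h$ and $n$ nodes.

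Put $H_j=\operatorname{diam}\Omega_j$, $H=\max_jH_j$ and $\lambda=1+\log(H/h)$. Let $\Omega_0$ be the exterior of $\Omega$. The *label* of a point is $\mathcal N(x)=\{j\ge0:x\in\overline\Omega_j\}$. The skeleton $\Gamma=\bigcup_j\partial\Omega_j$ consists of the points with $|\mathcal N(x)|\ge2$. The *junction set* $X$ consists of those with $|\mathcal N(x)|\ge3$.

**(A2) Graded mesh.** There is a conforming shape-regular mesh $\mathcal T_0$ that refines $\mathcal T_H$ and is refined by $\mathcal T_h$. Its elements touching $X$ belong to $\mathcal T_h$, and its element diameter $\rho$ satisfies

$$
\rho(x)\simeq\min\{H_j,\ h+\operatorname{dist}(x,X\cap\overline\Omega_j)\}\qquad(x\in\Omega_j).
$$

This is the usual mesh obtained by refining only toward $X$. For nested shells or isolated inclusions, $X$ is empty and we take $\mathcal T_0=\mathcal T_H$.

Let $S$ be the continuous piecewise linear functions on $\mathcal T_h$, identified with $\mathbb R^n$. Write $\|\cdot\|_j$ for the norm of $L^2(\Omega_j)$. Let $M_j$ be the lumped mass matrix of $\Omega_j$, and let $L_j$ satisfy

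$$
v^TL_jv=\sum_{xy}\ell^j_{xy}(v_x-v_y)^2\simeq\|\nabla v\|_j^2,\qquad \ell^j_{xy}\ge0, \tag{2.2}
$$

where the sum is over the fine edges in $\overline\Omega_j$. On a nonobtuse mesh, $L_j$ is the stiffness matrix. On any other mesh one may take $\ell^j_{xy}=h^{d-2}$.

**(A3) Coefficients.** For some SPD matrices $K_j,R_j\in\mathbb R^{m\times m}$ and some $\gamma\ge1$, the symmetric matrix $A$ satisfies

$$
\hat A\le A\le\gamma\hat A,\qquad \hat A=\sum_{j=1}^N\big(K_j\otimes L_j+R_j\otimes M_j\big). \tag{2.3}
$$

No relation between the matrices of different subdomains is assumed. For mass-lumped linear elements on a nonobtuse mesh, $A$ has the form (1.1). It satisfies (A3) whenever each coefficient in (2.1) varies by at most a factor $\gamma$ in each subdomain. On other meshes $\gamma$ increases by a constant factor.

Throughout, the constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $d$, $\nu$, the Lipschitz characters of the rescaled subdomains, and the mesh constants in (A1), (A2) and (2.2). They never depend on $h$, $H$, $N$, $m$, $\gamma$, $K_j$ or $R_j$.

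### 2.2. The algorithm

A *diagonal interpolation* is a map $v\mapsto\phi v$ from $S$ to $S^m$, where $\phi(x)\in\mathbb R^m$ is given at each node. All products of this kind are taken nodewise. We call its range a *scalar space*. The Galerkin problem on a scalar space has at most one unknown per node and the stencil of the mesh.

PCTL uses four scalar spaces. Three are the individual temperatures. The fourth is the range of $(P_r,P_i,I)^T$, where $P_\alpha$ is diagonal and $P_\alpha\mathbf 1=-A_\alpha^{-1}D_{\alpha e}\mathbf 1$. We replace them by $2m$ scalar spaces.

**Interior spaces.** Choose $Q_j$ with

$$
K_j=Q_j^TQ_j,\qquad R_j=Q_j^T\operatorname{diag}(\mu_{j1},\dots,\mu_{jm})Q_j .
$$

For $1\le l\le m$, let $V_l$ consist of the functions that vanish on $\Gamma$ and are parallel to the $l$-th column of $Q_j^{-1}$ in each $\Omega_j$.

**Profiles.** Let $\theta_{j,\mu}$ equal $1$ on $\partial\Omega_j$ and satisfy $(L_j+\mu M_j)\theta_{j,\mu}=0$ at the interior nodes of $\Omega_j$. Set

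$$
\Phi(x)=Q_j^{-1}\operatorname{diag}\big(\theta_{j,\mu_{j1}}(x),\dots,\theta_{j,\mu_{jm}}(x)\big)Q_j\qquad(x\in\overline\Omega_j).
$$

Then $\Phi=I$ on $\Gamma$. For $t\in\mathbb R^m$, the function $\Phi t$ is the ideal interpolation from $\Gamma$ of the constant $t$.

**Pieces and collars.** A *face* is the set of all fine nodes with a given two-element label. A *piece* is a face or a single fine node of $X$. The pieces partition the nodes of $\Gamma$. Write $j\sim F$ if $j\ge1$ and $F\subset\partial\Omega_j$.

Let $\psi_z$ be the hat functions of $\mathcal T_0$; the letter $z$ always denotes a node of $\mathcal T_0$. For a piece $F$, put

$$
\chi_F=\Big(2\sum_{z\in F}\psi_z-1\Big)_+,\qquad U_F=\{\text{fine nodes with }\chi_F>0\}.
$$

Let $S_F$ be the functions in $S$ that vanish at all nodes outside $U_F$. The collars $U_F$ are disjoint, and $U_F$ meets $\overline\Omega_j$ only if $j\sim F$. Moreover,

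$$
\sum_{z\in F}\psi_z=\chi_F=1\text{ on }F,\qquad \chi_F=0\text{ at all other nodes of }\Gamma. \tag{2.4}
$$

To see this, note that a fine node in $X$ is a node of $\mathcal T_0$. If $x$ lies in a face $F$, take the smallest simplex of $\mathcal T_0$ containing $x$. The labels of its vertices contain $\mathcal N(x)$. If one vertex were in $X$, the simplex would be fine and $x$ would be that vertex. Hence all its vertices lie in $F$, which gives (2.4).

**Interface spaces.** Define

$$
\zeta(\mu)=\sqrt\mu+h\mu,\qquad Z_j=Q_j^T\operatorname{diag}\big(\zeta(\mu_{j1}),\dots,\zeta(\mu_{jm})\big)Q_j .
$$

Thus $Z_j$ is the geometric mean of $K_j$ and $R_j$, plus $hR_j$. For each piece let $K_F=\sum_{j\sim F}K_j$ and $Z_F=\sum_{j\sim F}Z_j$. Solve the $m\times m$ eigenproblem

$$
Z_Ft_{F,k}=\beta_{F,k}K_Ft_{F,k},\qquad t_{F,k}^TK_Ft_{F,k'}=\delta_{kk'} .
$$

Set $P_{F,k}v=\Phi t_{F,k}v$ for $v\in S_F$, and $V_{m+k}=\sum_FP_{F,k}S_F$. Since the collars are disjoint, $V_{m+k}$ is a single scalar space.

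**Coarse space.** Let $V_0=\{\Phi w:w\in W^m\}$, where $W$ is one of two spaces. The graded space $W_1$ consists of the continuous piecewise linear functions on $\mathcal T_0$. The small space $W_2\subset W_1$ consists of those whose value at each node $z$ depends only on $\mathcal N(z)$. The following table gives their dimensions and defines the parameter $\eta$ used in our bounds.

| Space $W$ | $\dim W$ | $\eta$ |
|---|---|---|
| $W_1$, no junctions | $O(N)$ | $1$ |
| $W_1$, $d=2$ | $O(N\lambda)$ | $1$ |
| $W_1$, $d=3$ | $O(NH/h)$ | $1$ |
| $W_2$ | $O(N)$ | $\lambda^2$ |

The dimensions follow from $\dim W_1\simeq\int_\Omega\rho^{-d}$ and the fact that each $\overline\Omega_j$ carries boundedly many labels. For comparison, $n\simeq\sum_j(H_j/h)^d$.

> **Algorithm 2.1.**
>
> *Setup phase.* Compute $Q_j$, $\Phi$ and $t_{F,k}$. This takes $m$ scalar solves and some $m\times m$ eigenproblems. Let $P_q$ be the interpolation matrix onto $V_q$, for $0\le q\le2m$.
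>
> *Solve phase.* In each sweep, for $q=0,1,\dots,2m$, set
> $$x\leftarrow x+P_q(P_q^TAP_q)^{-1}P_q^T(b-Ax).$$

For the 3-T system, a sweep consists of one coarse solve and six scalar solves.

For many fields we combine the same spaces into a preconditioner. Let $\hat A_I^{-1}$ be the inverse of the block of $\hat A$ on the nodes off $\Gamma$, extended by zero. Put $\mathcal H=I-\hat A_I^{-1}\hat A$. Let $\Lambda$ be the diagonal matrix with entries $h^d\rho(x)^{-2}$, using any adjacent element to evaluate $\rho(x)$. On $S_F$ define $A_{F,k}=P_{F,k}^T\hat AP_{F,k}+\Lambda$, and set

$$
B=\hat A_I^{-1}+\mathcal H\Big(P_0(P_0^T\hat AP_0)^{-1}P_0^T+\sum_{F,k}P_{F,k}A_{F,k}^{-1}P_{F,k}^T\Big)\mathcal H^T. \tag{2.5}
$$

Applying $B$ takes one coarse solve and $3m$ scalar solves, each with at most $n$ unknowns. The remaining operations are sparse products and $m\times m$ products at the nodes.

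## 3. Convergence of the algorithm

Write $a(u)=u^T\hat Au=\sum_ja_j(u)$, where $a_j$ is the $j$-th term of (2.3). With $b_{j,\mu}(v)=v^T(L_j+\mu M_j)v$, we have

$$
a_j(u)=\sum_{l=1}^m b_{j,\mu_{jl}}\big((Q_ju)_l\big). \tag{3.1}
$$

For scalar functions we use

$$
[v]_j^2=\|\nabla v\|_j^2+\|\rho^{-1}v\|_j^2,\qquad |v|_F^2=h^{d-1}\sum_{x\in F}v_x^2,
$$

$$
|v|_{\partial j}^2=\sum_{F:\,j\sim F}|v|_F^2\simeq\|v\|^2_{L^2(\partial\Omega_j)} .
$$

### 3.1. General tools

The first lemma is a standard form of subspace correction theory [15].

**Lemma 3.1.** *Let $E$ be the error propagator of one sweep of exact corrections over $p$ subspaces. Suppose every $u$ is a sum of elements $u_q$ of these subspaces with $\sum_q\|u_q\|_A^2\le C_0\|u\|_A^2$. Then $\|E\|_A^2\le1-1/(C_0p^2)$.*

*Proof.* Start from the error $u$, and let $e_q$ be the error after the correction in the $q$-th subspace. The squared norms of the corrections sum to $\delta=\|u\|_A^2-\|Eu\|_A^2$. Hence $\|u-e_q\|_A^2\le p\delta$. Since $e_q$ is $A$-orthogonal to $u_q$,

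$$
\|u\|_A^2=\sum_q(u-e_q,u_q)_A\le(p^2\delta\,C_0)^{1/2}\|u\|_A .\qquad\square
$$

We use the trace and boundary strip inequalities for Lipschitz domains:

$$
\|v\|^2_{L^2(\partial\Omega_j)}\lesssim\delta\|\nabla v\|_j^2+\delta^{-1}\|v\|_j^2\qquad(0<\delta\le H_j), \tag{3.2}
$$

$$
\|v\|^2_{L^2(\Sigma_\delta)}\lesssim\delta\|v\|^2_{L^2(\partial\Omega_j)}+\delta^2\|\nabla v\|_j^2\qquad(\delta>0). \tag{3.3}
$$

Here $\Sigma_\delta$ is the part of $\Omega_j$ within distance $\delta$ of its boundary. For $\delta\ge H_j$, (3.3) follows from Friedrichs' inequality.

If $0\le\vartheta\le1$ is Lipschitz and $v\in S$, the nodewise product satisfies, on every fine element $\tau$,

$$
\|\vartheta v\|_\tau\lesssim\|v\|_\tau,\qquad
\|\nabla(\vartheta v)\|_\tau\lesssim\|\nabla v\|_\tau+\|\nabla\vartheta\|_{L^\infty(\tau)}\|v\|_\tau . \tag{3.4}
$$

Let $\omega_z$ be the union of the elements of $\mathcal T_0$ containing $z$, and let $\omega_{zj}$ be the union of those in $\overline\Omega_j$. Since the domains are Lipschitz, these sets are piecewise linear balls. By shape regularity they have finitely many combinatorial types, and two of the same type are related by a piecewise affine map of bounded distortion. The Poincaré and trace inequalities and the $H^1$ extension theorem [5] therefore hold on them with uniform constants after scaling.

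### 3.2. Estimates in one material

Let $\bar b_{j,\mu}(v)$ be the minimum of $b_{j,\mu}(y)$ over all $y\in S$ with $y=v$ on $\partial\Omega_j$. The next lemma uses the classical ground state substitution.

**Lemma 3.2.** *Let $\mu>0$ and $\theta=\theta_{j,\mu}$. Then $0<\theta\le1$, and for all $v\in S$,*

$$
b_{j,\mu}(\theta v)\le v^TL_jv+\bar b_{j,\mu}(v).
$$

*Proof.* By (2.2), the weighted graph of $L_j$ on $\overline\Omega_j$ is connected. The discrete maximum principle gives $0<\theta\le1$. The vector $f=(L_j+\mu M_j)\theta$ vanishes at interior nodes and is positive on $\partial\Omega_j$. Expanding both sides shows that

$$
b_{j,\mu}(\theta v)=\sum_{xy}\ell^j_{xy}\theta_x\theta_y(v_x-v_y)^2+\sum_{x\in\partial\Omega_j}f_xv_x^2 . \tag{3.5}
$$

The first sum is at most $v^TL_jv$. Any $y$ equal to $v$ on $\partial\Omega_j$ can be written $y=\theta v'$ with $v'=v$ there. Applying (3.5) to $v'$ shows that the second sum is at most $b_{j,\mu}(y)$. $\square$

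**Lemma 3.3.** *For all $\mu>0$ and $v\in S$,*

$$
\bar b_{j,\mu}(v)\lesssim\|\nabla v\|_j^2+\zeta(\mu)|v|_{\partial j}^2, \tag{3.6}
$$

$$
\zeta(\mu)|v|_{\partial j}^2\lesssim
\begin{cases}b_{j,\mu}(v),&\mu H_j^2\ge1,\\ [v]_j^2,&\mu H_j^2<1.\end{cases} \tag{3.7}
$$

*Proof.* Put $\delta=\mu^{-1/2}$. If $\delta\le h$, extend the boundary values of $v$ by zero. The energy of this extension is $\lesssim(h^{-1}+h\mu)|v|_{\partial j}^2\le\zeta(\mu)|v|_{\partial j}^2$.

If $\delta>h$, take $\vartheta=(1-\operatorname{dist}(\cdot,\partial\Omega_j)/\delta)_+$. By (3.4) and (3.3),

$$
b_{j,\mu}(\vartheta v)\lesssim\|\nabla v\|_j^2+\delta^{-2}\|v\|^2_{L^2(\Sigma_{2\delta})}\lesssim\|\nabla v\|_j^2+\sqrt\mu\,|v|_{\partial j}^2 .
$$

This proves (3.6).

For (3.7), we always have $h\mu|v|_{\partial j}^2\lesssim\mu\,v^TM_jv$. If $\delta\le H_j$, then (3.2) gives $\sqrt\mu\,|v|_{\partial j}^2\lesssim b_{j,\mu}(v)$. If $\delta>H_j$, then $\zeta(\mu)\lesssim H_j^{-1}$. In that case use (3.2) with $H_j$ in place of $\delta$, together with $\rho\lesssim H_j$. $\square$

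### 3.3. Decoupling of the interfaces

For a scalar function $g$ on a piece $F$, define the quadratic form

$$
\sigma_F(g)=\min\Big\{\sum_{j\sim F}[v]_j^2:\ v\in S_F,\ v|_F=g\Big\}.
$$

Let $E_Fg$ be the minimizer. It depends linearly on $g$, and we apply $E_F$ to vector functions componentwise. The form $\sigma_F$ does not involve the coefficients, and it is controlled from any one side of $F$.

**Lemma 3.4.** *For each $j$ and each $v\in S$,*

$$
\sum_{F:\,j\sim F}\sigma_F(v|_F)\lesssim[v]_j^2 .
$$

*Proof.* Let $j\sim F$ and $z\in F$. Extend $v$ from $\omega_{zj}$ to $\omega_z$, boundedly in the norm $(\|\nabla\cdot\|^2+\|\rho^{-1}\cdot\|^2)^{1/2}$.

Apply to this extension a Scott–Zhang operator [12] on the fine mesh of $\omega_z$, computing each nodal value on an adjacent fine element. For nodes of $\omega_{zj}$, choose that element inside $\omega_{zj}$. This operator is stable in $L^2$ and in the $H^1$ seminorm. It produces a fine-mesh function $v_z$ that equals $v$ on $\omega_{zj}$ and obeys the same bound.

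Now set $y=\sum_{z\in F}(\chi_F\psi_z)v_z\in S_F$. By (2.4), $y=v$ on $F$. Since $|\nabla(\chi_F\psi_z)|\lesssim\rho^{-1}$, (3.4) and the bounded overlap of the stars give

$$
\sigma_F(v|_F)\lesssim\sum_{z\in F}\Big(\|\nabla v\|^2_{L^2(\omega_{zj})}+\|\rho^{-1}v\|^2_{L^2(\omega_{zj})}\Big).
$$

Sum over $F$. Each element belongs to $d+1$ stars. $\square$

For $\mathbf g:F\to\mathbb R^m$, let $\mathcal E_F(\mathbf g)$ be the value at $\mathbf g$ of the quadratic form

$$
K_F\otimes\sigma_F+Z_F\otimes|\cdot|_F^2 .
$$

This form can be diagonalized in two ways. Expanding $K_F$ and $Z_F$ over the adjacent materials gives

$$
\mathcal E_F(\mathbf g)=\sum_{j\sim F}\sum_{l=1}^m\Big(\sigma_F\big((Q_j\mathbf g)_l\big)+\zeta(\mu_{jl})\,|(Q_j\mathbf g)_l|_F^2\Big). \tag{3.8}
$$

Writing $\mathbf g=\sum_kt_{F,k}g_k$ gives

$$
\mathcal E_F(\mathbf g)=\sum_{k=1}^m\Big(\sigma_F(g_k)+\beta_{F,k}|g_k|_F^2\Big). \tag{3.9}
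$$

Both are exact identities. This is why no constant below depends on $m$ or on the jumps.

**Lemma 3.5.** *For every piece $F$ and every $k$, the following hold.*

*(a) $a(\Phi E_F\mathbf g)\lesssim\mathcal E_F(\mathbf g)$ for all $\mathbf g$.*

*(b) If $v=E_Fg$, then $v^TA_{F,k}v\lesssim\sigma_F(g)+\beta_{F,k}|g|_F^2$.*

*(c) If $v\in S_F$ and $v|_F=g$, then $\sigma_F(g)+\beta_{F,k}|g|_F^2\lesssim v^TA_{F,k}v$.*

*Proof.* (a) Only the materials $j\sim F$ contribute. In $\overline\Omega_j$,

$$
(Q_j\Phi E_F\mathbf g)_l=\theta_{j,\mu_{jl}}\,E_F(Q_j\mathbf g)_l .
$$

By Lemma 3.2 and (3.6), the energy $b_{j,\mu_{jl}}$ of this function is bounded by a constant times the $(j,l)$ term of (3.8). Sum using (3.1).

(b) Apply (a) to $\mathbf g=t_{F,k}g$ and use (3.9). The remaining term satisfies $v^T\Lambda v\simeq\sum_{j\sim F}\|\rho^{-1}v\|_j^2\le\sigma_F(g)$.

(c) Let $t=t_{F,k}$ and $j\sim F$. The function $y=\theta_{j,\mu_{jl}}v$ equals $g$ on $F$, and $|y|\le|v|$ at every node. Lemma 3.4 and (3.7) give

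$$
\sigma_F(g)+\zeta(\mu_{jl})|g|_F^2\lesssim b_{j,\mu_{jl}}(y)+\|\rho^{-1}v\|_j^2 .
$$

Multiply by $(Q_jt)_l^2$ and sum over $l$ and $j\sim F$. The left side becomes $\sigma_F(g)+\beta_{F,k}|g|_F^2$. The right side becomes

$$
a(\Phi tv)+\sum_{j\sim F}(t^TK_jt)\,\|\rho^{-1}v\|_j^2 ,
$$

and $t^TK_jt\le t^TK_Ft=1$. $\square$

### 3.4. Approximation property

**Lemma 3.6.** *For $W=W_1$ or $W_2$, there is a linear map $\Pi:S\to W$ such that, for all $j$ and $v$,*

$$
[v-\Pi v]_j^2\lesssim\eta\,\|\nabla v\|_j^2,\qquad|\Pi v|_{\partial j}\lesssim|v|_{\partial j}. \tag{3.10}
$$

*Proof for $W_1$.* Put $\Pi v=\sum_zc_z\psi_z$, with coefficients chosen as follows.

- If $z\in X$, let $c_z=v(z)$.
- If $z$ lies in a face, let $c_z$ be the mean of $v$ over a $(d-1)$-simplex of $\mathcal T_0$ in $\Gamma$ that contains $z$.
- Otherwise, let $c_z$ be the mean of $v$ over an element of $\mathcal T_0$ containing $z$.

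For every $j$ with $z\in\overline\Omega_j$, the coefficient $c_z$ depends only on $v$ in $\omega_{zj}$. The Poincaré and trace inequalities give

$$
\|\rho^{-1}(v-c_z)\|_{L^2(\omega_{zj})}\lesssim\|\nabla v\|_{L^2(\omega_{zj})} .
$$

For $z\in X$ this uses equivalence of norms on a star of fine elements. The first bound follows from $v-\Pi v=\sum_z\psi_z(v-c_z)$, where the products are ordinary ones. The second follows from $\rho(z)^{d-1}c_z^2\lesssim\|v\|^2_{L^2(\omega_z\cap\partial\Omega_j)}$ for $z\in\partial\Omega_j$.

*Proof for $W_2$.* To the label $\{j\}$ assign the mean of $v$ over $\Omega_j$. To any other label assign the arithmetic mean of $v$ over the fine nodes carrying it. By (2.4), $\Pi$ acts on the nodal values on $\partial\Omega_j$ as an orthogonal projection. This gives the second bound.

For the first bound we use the Hardy inequality

$$
\|\rho^{-1}v\|_j^2\lesssim\lambda^2\big(\|\nabla v\|_j^2+H_j^{-2}\|v\|_j^2\big). \tag{3.11}
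$$

To prove it, note that $X\cap\overline\Omega_j$ is contained in boundedly many points if $d=2$, or lines if $d=3$. Extend $v$, boundedly in the scaled $H^1$ norm, to a function $y$ supported in a ball of radius $O(H_j)$. Let $r$ be the distance to one of the points or lines. Along each radial ray, $y$ vanishes beyond some $r_0\simeq H_j$, so

$$
y(r)^2\le\log(r_0/r)\int_0^{r_0}|\partial_sy|^2s\,ds .
$$

Since $\int_0^{r_0}\log(r_0/r)(h+r)^{-2}r\,dr\lesssim\lambda^2$, integration over the rays and (A2) give (3.11).

As $\Pi$ preserves constants, we may assume that $v$ has mean zero on $\Omega_j$. Then $[v]_j^2\lesssim\lambda^2\|\nabla v\|_j^2$ by (3.11). The inverse inequality on $\mathcal T_0$ gives

$$
[\Pi v]_j^2\lesssim\sum_{z\in\overline\Omega_j}\rho(z)^{d-2}|\Pi v(z)|^2 .
$$

Interior nodes contribute zero. By Jensen's inequality, junction nodes contribute at most a constant times

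$$
h^{d-2}\sum_{z\in X\cap\overline\Omega_j}v(z)^2\lesssim\|\rho^{-1}v\|_j^2 .
$$

Every face contains the fine nodes interior to some $(d-1)$-simplex of $\mathcal T_H$, and is nonempty. It therefore has $\gtrsim(H_j/h)^{d-1}$ nodes. At its nodes,

$$
|\Pi v(z)|^2\lesssim H_j^{1-d}|v|_{\partial j}^2\lesssim H_j^{2-d}\|\nabla v\|_j^2 .
$$

Finally, $\sum_{z\in\overline\Omega_j}\rho(z)^{d-2}\lesssim\|\rho^{-1}\|_j^2\lesssim\lambda^2H_j^{d-2}$, by (3.11) with $v=1$. Adding the contributions proves (3.10). $\square$

### 3.5. Convergence estimates

**Proposition 3.7.** *Every $u\in S^m$ can be written*

$$
u=u_0+u_I+\sum_{F,k}P_{F,k}v_{F,k},
$$

*with $u_0\in V_0$, $u_I=0$ on $\Gamma$ and $v_{F,k}\in S_F$, so that*

$$
a(u_0)+a(u_I)+\sum_{F,k}v_{F,k}^TA_{F,k}v_{F,k}\lesssim\eta\,a(u).
$$

*Proof.* Let $w=\Pi u$, taken componentwise, and let $\mathbf g_F=(u-w)|_F$. Put $u^{jl}=(Q_ju)_l$ and $e^{jl}=u^{jl}-\Pi u^{jl}$. Since $\Pi$ is linear and scalar, $e^{jl}=(Q_j(u-w))_l$. By (3.8) and Lemma 3.4,

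$$
\sum_F\mathcal E_F(\mathbf g_F)\lesssim\sum_{j,l}\Big([e^{jl}]_j^2+\zeta(\mu_{jl})|e^{jl}|_{\partial j}^2\Big).
$$

By (3.10), the first term in the parentheses is $\lesssim\eta\|\nabla u^{jl}\|_j^2$. If $\mu_{jl}H_j^2<1$, then (3.7) bounds the second term by the first. Otherwise (3.10) and (3.7) give

$$
\zeta(\mu_{jl})|e^{jl}|_{\partial j}^2\lesssim\zeta(\mu_{jl})|u^{jl}|_{\partial j}^2\lesssim b_{j,\mu_{jl}}(u^{jl}).
$$

Hence, by (3.1),

$$
\sum_F\mathcal E_F(\mathbf g_F)\lesssim\eta\,a(u). \tag{3.12}
$$

Expand $\mathbf g_F=\sum_kt_{F,k}g_{F,k}$ and set $v_{F,k}=E_Fg_{F,k}$. Lemma 3.5(b), (3.9) and (3.12) give the required bound on $\sum v_{F,k}^TA_{F,k}v_{F,k}$.

The collars are disjoint, and each term of $a$ involves at most two nodes. Consequently,

$$
a\Big(\sum_Fy_F\Big)\le2\sum_Fa(y_F)\qquad\text{for all }y_F\in S_F^m. \tag{3.13}
$$

Define

$$
u_\Gamma=\sum_{F,k}P_{F,k}v_{F,k}=\sum_F\Phi E_F\mathbf g_F .
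$$

By (3.13), Lemma 3.5(a) and (3.12), we have $a(u_\Gamma)\lesssim\eta\,a(u)$.

Set $u_0=\Phi w$. On $\Gamma$ we have $w=u-u_\Gamma$. Lemma 3.2 and the definition of $\bar b_{j,\mu}$ therefore give

$$
a_j(u_0)\le\sum_l(\Pi u^{jl})^TL_j(\Pi u^{jl})+a_j(u-u_\Gamma).
$$

Summing over $j$ and using (3.10) gives $a(u_0)\lesssim\eta\,a(u)$. The remainder $u_I=u-u_0-u_\Gamma$ vanishes on $\Gamma$ and obeys the same bound by the triangle inequality. $\square$

**Theorem 3.8.** *Under (A1)–(A3), the error propagator of Algorithm 2.1 satisfies*

$$
\|E\|_A\le1-\frac{c}{\gamma\,\eta\,(2m+1)^2}.
$$

*Here $\eta=1$ for the coarse space built on $W_1$, and $\eta=(1+\log(H/h))^2$ for that built on $W_2$. The constant $c>0$ is independent of $h$, $H$, $N$, $m$, $\gamma$ and all $K_j,R_j$.*

*Proof.* Take the decomposition of Proposition 3.7. By (3.1), $u_I$ splits $\hat A$-orthogonally as $u_1+\dots+u_m$ with $u_l\in V_l$. Put $u_{m+k}=\sum_FP_{F,k}v_{F,k}$. By (3.13),

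$$
a(u_{m+k})\le2\sum_Fv_{F,k}^TA_{F,k}v_{F,k}.
$$

Thus $\sum_{q=0}^{2m}a(u_q)\lesssim\eta\,a(u)$. By (A3), Lemma 3.1 applies with $C_0\lesssim\gamma\eta$ and $p=2m+1$. $\square$

**Theorem 3.9.** *Under (A1)–(A3), the preconditioner (2.5) satisfies*

$$
\operatorname{cond}(BA)\le C\,\gamma\,\eta ,
$$

*with $\eta$ as in Theorem 3.8. The constant $C$ is independent of $h$, $H$, $N$, $m$, $\gamma$ and all $K_j,R_j$.*

*Proof.* The function $\mathcal Hy$ has the least energy $a$ among those equal to $y$ on $\Gamma$. It is $\hat A$-orthogonal to every function vanishing on $\Gamma$. By the additive Schwarz identity [14],

$$
u^TB^{-1}u=\min\Big\{a(y_I)+a(u_0)+\sum_{F,k}v_{F,k}^TA_{F,k}v_{F,k}\Big\},
$$

where the minimum is over all representations

$$
u=y_I+\mathcal H\Big(u_0+\sum_{F,k}P_{F,k}v_{F,k}\Big),\qquad y_I|_\Gamma=0,\quad u_0\in V_0,\quad v_{F,k}\in S_F .
$$

Choose $y_I=u-\mathcal Hu$, and take $u_0$ and $v_{F,k}$ from Proposition 3.7. This gives $B^{-1}\lesssim\eta\hat A$.

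Conversely, take any representation and put $\mathbf g_F=\sum_kt_{F,k}v_{F,k}|_F$. The function $u_0+\sum_F\Phi E_F\mathbf g_F$ equals $u$ on $\Gamma$. Minimality of $\mathcal Hu$ and (3.13) give

$$
a(u)\le a(y_I)+2a(u_0)+4\sum_Fa(\Phi E_F\mathbf g_F).
$$

By Lemma 3.5(a), (3.9) and Lemma 3.5(c), the last sum is $\lesssim\sum_{F,k}v_{F,k}^TA_{F,k}v_{F,k}$. Hence $\hat A\lesssim B^{-1}$, and (A3) completes the proof. $\square$

The scalar matrices inverted in $B$ are of the standard kind. The interior ones are Dirichlet blocks of $L_j+\mu_{jl}M_j$. By (3.5), the quadratic form of $A_{F,k}$ is a nonnegative combination of terms $(v_x-v_y)^2$ and $v_x^2$. Thus all of them are diagonally dominant M-matrices with the stencil of the mesh, whatever the sign pattern of $K_j$ and $R_j$.

## 4. Analysis of the limits of scalar coarsening

We now show that PCTL needed modification and that a coupled coarse problem is unavoidable. Consider two types of methods based on subspaces $V_0,\dots,V_J$.

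- An *additive* method is an SPD preconditioner $B=\sum_qB_q$, where $B_q$ is symmetric positive semidefinite with range in $V_q$.
- A *nonexpansive multiplicative* method has error propagator $E=(I-T_s)\cdots(I-T_1)$. Each factor has $A$-norm at most one, and each of $T_1,\dots,T_s$ has its range in one of the $V_q$.

The first type includes block diagonal preconditioners after any nodewise change of variables. The second includes block Gauss–Seidel, PCTL and Algorithm 2.1, with exact or energy-nonexpansive inner solvers. Schemes whose individual corrections can increase the energy are not covered.

We call a family of methods *robust* if $\operatorname{cond}(BA)$ is bounded, or if $s$ is bounded and $\|E\|_A$ is bounded away from one.

### 4.1. A kernel condition and the original PCTL algorithm

**Lemma 4.1.** *Let $A_\varepsilon=A^0+\varepsilon A^1$, with $A^0$ symmetric positive semidefinite and $A^1$ SPD. Suppose that, along a sequence $\varepsilon\to0$, a family of either type is robust and its subspaces $V_q^\varepsilon$ converge to $V_q$. Then*

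$$
\ker A^0=\sum_{q=0}^J\big(V_q\cap\ker A^0\big).
$$

*Proof.* Write $A=A_\varepsilon$. We first show that every $u$ is a sum of elements $u_q\in V_q^\varepsilon$ with $\sum_q\|u_q\|_A^2\le C\|u\|_A^2$, uniformly in $\varepsilon$.

In the additive case, take $u_q=B_qB^{-1}u$. Since $B_q\le B$, we have $B_qAB_q\le\lambda_{\max}(BA)B_q$. Therefore

$$
\sum_q\|u_q\|_A^2\le\lambda_{\max}(BA)\,u^TB^{-1}u\le\operatorname{cond}(BA)\,\|u\|_A^2 .
$$

In the multiplicative case, suppose $\|E\|_A\le1-\delta$. Write $u=(I-E)y$, so that $\|y\|_A\le\|u\|_A/\delta$. Then $u$ is the sum of the $s$ corrections applied to the error $y$, each of norm at most $2\|y\|_A$. Grouping them by subspace gives $C=4s^2/\delta^2$.

Now let $u\in\ker A^0$. Then

$$
\sum_q\big(u_q^TA^0u_q+\varepsilon\,u_q^TA^1u_q\big)\le C\varepsilon\,u^TA^1u .
$$

The $u_q$ are bounded, and $u_q^TA^0u_q\to0$. Along a subsequence they converge to elements of $V_q\cap\ker A^0$ whose sum is $u$. $\square$

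For the rest of this section, $m=3$, and $A^1$ is the matrix $\hat A$ with all eight coefficients in (2.1) equal to one. The matrix $A^0$ has coefficients in $\{0,1\}$ on each subdomain. Thus $A_\varepsilon$ is a strictly diagonally dominant M-matrix of the form (1.1), and it satisfies (A3) with $\gamma=1$.

**Proposition 4.2.** *Fix a mesh. Take the constant coefficients $\kappa_r=c_i=1+\varepsilon$, and let the other six equal $\varepsilon$. Then $\|E_{\rm PCTL}\|_{A_\varepsilon}\to1$ as $\varepsilon\to0$.*

*Proof.* The PCTL weights are $P_r=\frac12I$ and $P_i=\frac{1+\varepsilon}{1+2\varepsilon}I$. The limiting spaces are the three temperatures and $\{(v/2,v,v):v\in S\}$.

The kernel of $A^0$ consists of the functions with $u_r$ constant and $u_i=u_e$, so it has dimension $n+1$. Its intersections with the four spaces have dimensions $1,0,0,1$. Since $n+1>2$, Lemma 4.1 excludes robustness along every sequence $\varepsilon\to0$. $\square$

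In this example radiation diffuses freely while ions and electrons are tightly coupled. PCTL has no space in which only these two temperatures move together.

### 4.2. The necessary size of the coarse problem

**Theorem 4.3.** *Let $d\in\{2,3\}$, and let $k,p\ge1$ be integers. Divide the unit cube into $N=(2kp)^d$ equal cubes, and fix a mesh resolving them. There are 3-T matrices $A_\varepsilon$, with every coefficient equal to $\varepsilon$ or $1+\varepsilon$ on each cube, that have the following property.*

*Suppose a family of additive or nonexpansive multiplicative methods is robust along a sequence $\varepsilon\to0$. Suppose it uses $J$ scalar spaces and one further space of dimension at most $n_0$, all of which may depend on $\varepsilon$. Then*

$$
n_0\ge\frac{(k-J)\,N}{2^dk^2}.
$$

*In particular, $k=2J$ gives $n_0\ge N/(2^{d+2}J)$.*

*Proof.* For $d=2$, group the squares into tiles of size $2k\times2k$. For $d=3$, use tiles of size $2k\times2k\times2$ and place the following pattern in the lower layer of each. In both cases there are $\mathcal M=N/(2^dk^2)$ tiles.

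Index the cubes of the pattern by $(a,b)$, with $1\le a,b\le2k$. For $\alpha=1,\dots,k$, define the coefficients of $A^0$ as follows:

- $\kappa_r=1$ on the horizontal bar $\{(a,2\alpha-1):a\le2k-1\}$;
- $\kappa_e=1$ on the vertical bar $\{(2\alpha-1,b):b\le2k-1\}$;
- $c_r=1$ on the cube $(2\alpha-1,2\alpha-1)$.

All other coefficients of $A^0$ are zero. Distinct horizontal bars have disjoint closures, also across tiles. The same holds for vertical bars.

A function lies in $\ker A^0$ exactly when, in each tile and for each $\alpha$, the values of $u_r$ on horizontal bar $\alpha$ and of $u_e$ on vertical bar $\alpha$ equal one common constant $\xi_\alpha$. Recording these constants defines a surjective linear map

$$
\pi:\ker A^0\to(\mathbb R^k)^{\mathcal M}.
$$

Let $V$ be a scalar space, and let $u,u'\in V\cap\ker A^0$ have constants $\xi,\xi'\in\mathbb R^k$ in a given tile. At a node where horizontal bar $\alpha$ crosses vertical bar $\beta$,

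$$
(u_r,u_e)=(\xi_\alpha,\xi_\beta),\qquad(u_r',u_e')=(\xi'_\alpha,\xi'_\beta).
$$

The vectors $u(x)$ and $u'(x)$ are multiples of the same vector $\phi(x)$. Hence $\xi_\alpha\xi'_\beta=\xi_\beta\xi'_\alpha$ for all $\alpha,\beta$, so $\xi$ and $\xi'$ are linearly dependent. Each tile therefore contributes at most one dimension:

$$
\dim\pi(V\cap\ker A^0)\le\mathcal M .
$$

Now take a robust family. By rescaling, and enlarging a scalar space where its vector $\phi(x)$ vanishes, we may assume that every $\phi(x)$ is a unit vector. Along a subsequence, the $J$ scalar spaces converge to scalar spaces. The further space converges to a space of dimension at most $n_0$. Applying $\pi$ to the identity of Lemma 4.1 gives

$$
k\mathcal M\le J\mathcal M+n_0 .\qquad\square
$$

For the 3-T system, Theorem 3.8 with $W_2$ gives a coefficient-independent bound with $J=6$ and $n_0=O(N)$. Theorem 4.3 shows that, in the worst case, no bounded number of diagonal interpolations achieves this with $n_0=o(N)$ within these two types of methods.

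Taking $d=2$, $p=1$ and $n_0=0$ shows that at least $\sqrt N/2$ scalar spaces are needed if there is no coarse problem. Since the mesh may have $n\simeq N$ nodes, coefficients that are arbitrary from cell to cell can require a number of scalar spaces of order $\sqrt n$.

## 5. Conclusions

For multi-material 3-T systems satisfying (A1)–(A3), physical-variable based coarsening can be made to converge independently of the mesh size, the time step and all coefficient jumps. Three scalar problems treat the interiors of the materials. Three more, along directions determined by the summed conductivity and effusivity matrices, treat the interfaces. A coupled coarse problem treats the rest, and within the classes of Section 4 its dimension must grow linearly with the number of subdomains in the worst case. For $m$ symmetrically coupled fields, the same construction gives a condition number independent of $m$.

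The upper bounds assume exact subproblem solves, and we report no numerical tests. Cell-centered schemes and the nonsymmetric multigroup systems of [19] are not covered. It also remains open whether, in the presence of junctions, a bounded number of scalar solves can give a bound without logarithms when the coarse space has dimension $O(N)$.

## References

[1] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic and T. Gouleakis, *Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts*, arXiv:2109.05151.

[2] C. R. Dohrmann, A. Klawonn and O. B. Widlund, *Domain decomposition for less regular subdomains: overlapping Schwarz in two dimensions*, SIAM J. Numer. Anal. 46 (2008).

[3] C. R. Dohrmann and O. B. Widlund, *Some recent tools and a BDDC algorithm for 3D problems in H(curl)*, in Domain Decomposition Methods in Science and Engineering XX, Springer, 2013.

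[4] Y. Hao, S. Huang and X. Xu, *Convergence estimation and characteristic analysis of a two-level iterative algorithm for the discretized three-temperature energy linear systems*, arXiv:2211.10080.

[5] P. W. Jones, *Quasiconformal mappings and extendability of functions in Sobolev spaces*, Acta Math. 147 (1981).

[6] T. V. Kolev, J. Xu and Y. Zhu, *Multilevel preconditioners for reaction-diffusion problems with discontinuous coefficients*, arXiv:1411.7092.

[7] Y.-J. Lee, J. Wu, J. Xu and L. Zikatanov, *Robust subspace correction methods for nearly singular systems*, Math. Models Methods Appl. Sci. 17 (2007).

[8] J. P. Lucero Lorca and G. Kanschat, *Multilevel Schwarz preconditioners for singularly perturbed symmetric reaction-diffusion systems*, arXiv:1811.03839.

[9] E. Piersanti, J. J. Lee, T. Thompson, K.-A. Mardal and M. E. Rognes, *Parameter robust preconditioning by congruence for multiple-network poroelasticity*, arXiv:2003.09641.

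[10] E. Piersanti, M. E. Rognes and K.-A. Mardal, *Parameter robust preconditioning for multi-compartmental Darcy equations*, arXiv:2003.09633.

[11] R. Scheichl, P. S. Vassilevski and L. T. Zikatanov, *Multilevel methods for elliptic problems with highly varying coefficients on nonaligned coarse grids*, SIAM J. Numer. Anal. 50 (2012).

[12] L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp. 54 (1990).

[13] S. Shu, M. Liu, X. Xu, X. Yue and S. Li, *Algebraic multigrid block triangular preconditioning for multidimensional three-temperature radiation diffusion equations*, Adv. Appl. Math. Mech. 13 (2021), 1203–1226.

[14] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.

[15] J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev. 34 (1992).

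[16] X. Xu, Z. Mo and H. An, *Algebraic two-level iterative method for 2-D 3-T radiation diffusion equations*, Chinese J. Comput. Phys. 26 (2009).

[17] X. Yue, J. He, X. Xu, S. Shu and L. Wang, *Two physics-based Schwarz preconditioners for three-temperature radiation diffusion equations in high dimensions*, Commun. Comput. Phys. 32 (2022), 829–849.

[18] X. Yue, S. Shu, J. Wang and Z. Zhou, *Substructuring preconditioners with a simple coarse space for 2-D 3-T radiation diffusion equations*, Commun. Comput. Phys. 23 (2018), 540–560.

[19] X. Yue, S. Zhang, X. Xu, S. Shu and W. Shi, *Algebraic multigrid block preconditioning for multi-group radiation diffusion equations*, arXiv:2002.04958.
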